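\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\DeclareMathOperator{\app}{app}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bX}{\bm{X}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\brho}{\bm{\rho}}
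\newcommand{\one}{\bm{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Sparse Approximation in Lattices and Semigroups:\\ Sharp Rates and Determinant-Free Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How well can an integer or non-negative integer combination of the columns of an $m\times n$ matrix be approximated by such a combination of only $k$ columns? For semigroups whose cone is spanned by a basis $\bB$, Kuhlmann, Oertel, and Weismantel bounded the error by $\mathcal{O}(m)\,2^{-k/m}(\mu|\det\bB|)^{(m-1)/m}$, where $\mu$ is the size of the columns relative to $\bB$. For $m\geq2$ we replace the determinant factor by $\sqrt{k}$. The new bound is optimal up to a factor polynomial in $k$ when $k\geq(m-1)\log_2\mu$. It holds for real matrices and, once it is at most $2m$, for arbitrary cones. For simplicial cones we also prove the bound $4k^{-1/m}$, which depends on no parameter of the matrix besides $m$ and is optimal up to an absolute constant. For lattices we determine the best constant in the bound of the same authors for all $m$ and $k$.
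\end{abstract}

\section{Introduction}
A feasible system $\bA\bx=\bb$, $\bx\in\Z^n_{\geq0}$, with $m$ equations may have only solutions with far more than $m$ non-zero entries. The number that is needed is governed by the arithmetic of $\bA$, and an arbitrarily small perturbation of the columns can change it drastically. If we are content with $\bA\bx\approx\bb$, then it is natural to expect that the necessary support depends on the tolerated error, and not on the precision of the data. We show that this is so, and we determine the rate of exchange between support and error.

We use the framework of Kuhlmann, Oertel, and Weismantel \cite{KOW}. Let $\bA=(\ba_1,\ldots,\ba_n)\in\R^{m\times n}$ have rank $m$, let $X$ be $\Z^n$ or $\Z^n_{\geq0}$, and let $k\geq m$. For a norm on $\R^m$, put
\[
\app_{X,k,\|\cdot\|}(\bA):=\sup_{\bb\in\bA X}\ \inf\{\|\bA\bx-\bb\|:\bx\in X,\ |\supp(\bx)|\leq k\}.
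\]
For $X=\Z^n_{\geq0}$ we usually fix an invertible submatrix $\bB=(\ba_1,\ldots,\ba_m)$ and set
\[
\|\bv\|_{P(\bB)}:=\|\bB^{-1}\bv\|_\infty,\qquad \mu(\bA):=\max_{i\in[n]}\|\ba_i\|_{P(\bB)}\geq1,
\]
where $[n]=\{1,\ldots,n\}$. We write $\app_k(\bA)$ for the error in this norm. Replacing the support condition by $|\supp(\bx)\setminus[m]|\leq k-m$ defines $\app_{\bB,k}(\bA)\geq\app_k(\bA)$. We call $\bA$ \emph{simplicial} if all its columns lie in the cone spanned by $\ba_1,\ldots,\ba_m$. In this case, rounding $\bB^{-1}\bb$ gives the trivial bound $\app_{\bB,k}(\bA)\leq1/2$.

\subsection{Related literature}
The closest work is \cite{KOW}, and we know of no later improvement of its bounds. For integral $\bA$, let $\delta(\bA)$ be the smallest absolute value of a non-zero $m\times m$ minor. Then \cite[Theorem 1]{KOW} states that
\begin{equation}\label{eq:oldlattice}
\app_{\Z^n,k,\|\cdot\|_\infty}(\bA)\leq \delta(\bA)/2^{k-m+1}.
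\end{equation}
For integral simplicial $\bA$ with $\mu=\mu(\bA)$ and $k\leq n$, \cite[Theorem 6]{KOW} gives
\begin{equation}\label{eq:old}
\app_{\bB,k}(\bA)\leq\frac{2}{2^{1/m}-1}\left(2^{-\frac{k-m}{m}}-2^{-\frac{n-m}{m}}\right)\mu^{\frac{m-1}{m}}|\det\bB|^{\frac{m-1}{m}}.
\end{equation}
For $m=1$ the order $2^{-k}$ is shown there to be correct. For $m=2$, \cite[Proposition 3]{KOW} provides instances with large $\mu$ and error at least $\lfloor\sqrt{k}\rfloor/k$. The extension of \eqref{eq:old} to pointed cones that are not simplicial is left open.

Much more is known about exact representations for integral $\bA$. Eisenbrand and Shmonin \cite{ES} applied the pigeonhole principle to subset sums and showed that $2m\log_2(4m\|\bA\|_\infty)$ columns suffice in the semigroup case, where $\|\bA\|_\infty$ is the largest absolute value of an entry. Refinements appear in \cite{ADEOW,ADOO,BBJMS,BJK}. Aliev, Averkov, De Loera, and Oertel \cite[Theorem 5]{AADO1} (see also \cite{AADO2}) showed that if the columns are non-zero and span a pointed cone with $\ba_1$ on an extreme ray, then every element of the semigroup is a combination of at most
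\begin{equation}\label{eq:exact}
m+\frac12\log_2\sum_{I\subseteq[n],\ |I|=m,\ 1\in I}\det(\bA_I)^2
\end{equation}
columns. Here $\bA_I$ consists of the columns indexed by $I$. Sharp bounds for exact representations in lattices are given in \cite{AADO1,AADO2,DL}. All these bounds grow with the precision of the data.

Errors of size $\varepsilon\|\bA\|_\infty$ also occur in approximation algorithms for integer programs. Brinkop et al.\ \cite{BCCJZ} obtain them by sorting the columns into $(m/\varepsilon)^{\mathcal{O}(m)}$ classes. Their concern is running time rather than support.

\subsection{Contributions}
For lattices, Theorem~\ref{thm:lattice} replaces the power of two in \eqref{eq:oldlattice} by a product of primes. The resulting constant is best possible for every $m$ and $k$, and it decays faster than exponentially in $k$.

Our main results concern semigroups with $m\geq2$. Theorem~\ref{thm:main} removes the determinant from \eqref{eq:old}:
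\[
\app_{\bB,k}(\bA)\leq32m\sqrt{k-m}\cdot2^{-\frac{k-m}{m}}\cdot\mu^{\frac{m-1}{m}}.
\]
Integrality of $\bA$ is not needed, and neither is the simplicial assumption once the right-hand side is at most $2m$. Theorem~\ref{thm:free} is a version without a basis that holds for every real matrix. For simplicial $\bA$, Theorem~\ref{thm:uniform} removes $\mu$ as well:
\[
\app_{\bB,k}(\bA)\leq4k^{-1/m}.
\]
Together with the instances of Section~\ref{s:lower}, these bounds show that the worst error over simplicial matrices with $\mu(\bA)\leq\mu$, where $\mu\geq2$, has two regimes:
\begin{itemize}
\item[(a)] For $k\leq(m-1)\log_2\mu$ it lies between $\frac18k^{-1/m}$ and $4k^{-1/m}$.
\item[(b)] For $k\geq(m-1)\log_2\mu$ it equals $2^{-k/m}\mu^{(m-1)/m}$ up to a factor polynomial in $k$.
\end{itemize}
We do not determine the polynomial factor in (b), and we do not improve the semigroup bounds of \cite{KOW} for $m=1$.

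\section{Lattices: The Optimal Constant}
Let $p_1<p_2<\cdots$ be the primes. List each of them $m$ times and let
\[
\Pi_m(j):=\prod_{i=1}^jp_{\lceil i/m\rceil}
\]
be the product of the first $j$ entries of this list.

\begin{theorem}\label{thm:lattice}
Let $\bA\in\Z^{m\times n}$ have rank $m$ and let $m\leq k\leq n$. Some $m\times k$ submatrix $\bD$ of $\bA$ satisfies
\[
\app_{\Z^n,k,\|\cdot\|_\infty}(\bA)\leq\max_{\bb\in\bA\Z^n}\min_{\bx\in\Z^k}\|\bD\bx-\bb\|_\infty\leq\frac{\delta(\bA)}{\Pi_m(k-m+1)}.
\]
\end{theorem}

This agrees with \eqref{eq:oldlattice} for $k<2m$ and is strictly stronger for $k\geq2m$. Note that $\Pi_m(j)\geq j!/m^j$. The possibility of a refinement through prime factors is mentioned in \cite{KOW}. The fact that each prime accounts for at most $m$ generators is the basis of the exact results in \cite{AADO1,DL}. We combine it with \cite[Lemma 1]{KOW}: every point of $\R^m$ is within $\ell_\infty$-distance $\frac12\det\Lambda$ of any lattice $\Lambda\subseteq\Z^m$ of rank $m$.

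\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
Let $\Lambda=\bA\Z^n$ and $s=k-m$, and choose a submatrix $\bB$ with $|\det\bB|=\delta(\bA)$. Take an inclusion-minimal set of further columns $\bv_1,\ldots,\bv_t$ that generates $\Lambda$ together with $\bB$. If $t\leq s$, then some $k$ columns generate $\Lambda$ and we are done. So let $t>s$.

By minimality, the quotient of $\Lambda$ by the lattice generated by $\bB$ and the $\bv_j$ with $j\neq i$ is a non-trivial cyclic group generated by $\bv_i$. Hence there are a prime $q_i$ and a homomorphism $\phi_i:\Lambda\to\Z/q_i\Z$ that maps $\bv_i$ to $1$ and vanishes on $\bB\Z^m$ and on the other $\bv_j$. The map $(\phi_1,\ldots,\phi_t)$ is surjective. As $\Lambda$ has $m$ generators, no prime occurs more than $m$ times among the $q_i$. After sorting, $q_i\geq p_{\lceil i/m\rceil}$ for all $i$.

Let $\bD=(\bB,\bv_2,\ldots,\bv_{s+1})$. The map $(\phi_2,\ldots,\phi_{s+1})$ sends $\bD\Z^k/\bB\Z^m$ onto a group of order $q_2\cdots q_{s+1}\geq\Pi_m(s+1)/2$. Thus $\det(\bD\Z^k)\leq2\delta(\bA)/\Pi_m(s+1)$, and the quoted lemma finishes the proof.
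\end{proof}

A variant of the prime constructions in \cite{ADEOW,DL,KOW} attains equality for all $m\leq k$.

\begin{example}
For $i\in[k-m+1]$, assign the prime $p_{\lceil i/m\rceil}$ to the row $j\in[m]$ with $j\equiv i\pmod m$. The product $Q_j$ of the primes assigned to row $j$ is squarefree. Fix a prime $\ell$ larger than all assigned primes. Let $\bA$ have the $k+1$ columns $Q_j\be_j$ and $(\ell Q_j/p)\be_j$, where $j\in[m]$ and $p$ runs over the prime divisors of $Q_j$. Then $\delta(\bA)=\prod_jQ_j=\Pi_m(k-m+1)$. The entries of each row have greatest common divisor one, so $\bA\Z^{k+1}=\Z^m$. After deleting $(\ell Q_j/p)\be_j$, row $j$ is divisible by $p$. After deleting $Q_j\be_j$, it is divisible by $\ell$. So the all-ones vector needs every column, and the error is at least $1=\delta(\bA)/\Pi_m(k-m+1)$.
\end{example}

\section{General Semigroups: Arbitrary Cones}
From now on $X=\Z^n_{\geq0}$ and $m\geq2$.

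\begin{theorem}\label{thm:main}
Let $\bA\in\R^{m\times n}$, let $\bB=(\ba_1,\ldots,\ba_m)$ be invertible, $\mu=\mu(\bA)$, and $k>m$. Put
\[
\varepsilon:=32m\sqrt{k-m}\cdot2^{-\frac{k-m}{m}}\cdot\mu^{\frac{m-1}{m}}.
\]
If $\bA$ is simplicial or $\varepsilon\leq2m$, then $\app_k(\bA)\leq\app_{\bB,k}(\bA)\leq\varepsilon$.
\end{theorem}

Some restriction is necessary for general cones, since \cite[Example 3]{KOW} has $m=2$ and $\app_{\bB,3}(\bA)\geq\mu/4$ for arbitrarily large $\mu$. No restriction is needed if we accept a linear dependence on the size of the columns.

\begin{theorem}\label{thm:free}
For every $\bA\in\R^{m\times n}$ of rank $m$ and every $k\geq m$,
\[
\app_{\Z^n_{\geq0},k,\|\cdot\|_\infty}(\bA)\leq2m\,(16\sqrt{k})^{\frac{m+1}{m}}\cdot2^{-\frac km}\cdot\|\bA\|_\infty.
\]
\end{theorem}

Both theorems are proved in Section~\ref{s:proofs}. To compare Theorem~\ref{thm:main} with earlier bounds, let $\bA$ be integral and simplicial, and put $\Delta=|\det\bB|$. Any sum of $\Delta$ columns has a non-empty subsum in $\bB\Z^m$, and hence in $\bB\Z^m_{\geq0}$; cf.\ \cite[Lemma 2]{KOW}. So each target needs at most $\Delta-1$ columns outside $\bB$. A positive error therefore forces $\sqrt{k-m}<\Delta^{(m-1)/m}$. Up to an absolute constant, Theorem~\ref{thm:main} is thus never weaker than the form of \eqref{eq:old} that is uniform in $n$, and the gain is unbounded as $\Delta$ grows.

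One can also apply \eqref{eq:exact} to $\bB$ and these at most $\Delta-1$ columns. By the Cauchy--Binet formula and Hadamard's inequality, the sum in \eqref{eq:exact} is at most $\Delta^2(\Delta\mu^2)^{m-1}$. So $\app_k(\bA)=0$ if $2^{k-m}\geq\Delta^{(m+1)/2}\mu^{m-1}$. For $k<n$, the right-hand side of \eqref{eq:old} is below $1/2$ only if $2^{k-m}>(\Delta\mu)^{m-1}$. For $m\geq3$, then, \eqref{eq:old} improves on the trivial bound only where $\app_k(\bA)$ is already zero. Theorem~\ref{thm:main} improves on it from a threshold that does not involve $\Delta$.

The next result shows that the rates in both theorems are correct.

\begin{proposition}\label{prop:lower}
Let $k\geq m\geq2$ and $\mu\geq2$. There is an integral simplicial matrix $\bA$ with $m$ rows and $\mu(\bA)\leq\mu$, whose basis $\bB$ is a multiple of the identity, such that
\[
\app_k(\bA)>\frac18\cdot\min\{k,\log_2\mu\}^{-\frac1m}\cdot\min\left\{1,\ 2^{-\frac km}\mu^{\frac{m-1}{m}}\right\}.
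\]
\end{proposition}

For $k\geq(m-1)\log_2\mu$ this matches Theorem~\ref{thm:main} up to a factor $\mathcal{O}(mk^{1/2+1/m})$. For $\mu=2$ it gives an $\ell_\infty$-error of at least $2^{-k/m}\|\bA\|_\infty/16$, which matches Theorem~\ref{thm:free} in the same sense. In terms of support, the remaining gap is additive.

\begin{corollary}
Let $\mu\geq2$ and $0<\varepsilon\leq\frac18(\log_2\mu)^{-1/m}$, and put $\ell=(m-1)\log_2\mu+m\log_2(1/\varepsilon)$. The least $k\geq m$ such that $\app_k(\bA)\leq\varepsilon$ for all $\bA$ with $m$ rows and $\mu(\bA)\leq\mu$ satisfies
\[
\ell-3m-\log_2\log_2\mu\ \leq\ k\ \leq\ m+\lceil\ell+4m\log_2\ell\rceil.
\]
\end{corollary}
\begin{proof}
If the instance of Proposition~\ref{prop:lower} has error at most $\varepsilon$, then the second minimum there is not $1$. Hence $\varepsilon^m>8^{-m}2^{-k}\mu^{m-1}/\log_2\mu$, which gives the lower bound. For the upper bound, let $s=\lceil\ell+4m\log_2\ell\rceil$. Since $\ell\geq3m\geq6$, we have $s\leq2\ell^2$ and $32m\sqrt s\leq16\ell^2\leq\ell^4$. So the bound of Theorem~\ref{thm:main} for $k=m+s$ is at most $\varepsilon$.
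\end{proof}

\section{General Semigroups: Simplicial Cones}
Theorem~\ref{thm:main} says nothing when $k\leq(m-1)\log_2\mu$. In \cite{KOW}, the lower bound $\lfloor\sqrt k\rfloor/k$ is interpreted as showing that a size parameter such as $\mu$ is needed for the error to decrease in $k$. That bound rules out exponential decay, but it leaves room for polynomial decay, and polynomial decay does occur.

\begin{theorem}\label{thm:uniform}
Let $\bA\in\R^{m\times n}$ be simplicial. If $N,s\geq1$ are integers and $k\geq m+(m-1)N+s$, then
\begin{equation}\label{eq:uniform}
\app_{\bB,k}(\bA)\leq N^{-\frac1m}+256m^2\sqrt s\cdot2^{-\frac sm}.
\end{equation}
In particular, $\app_k(\bA)\leq\app_{\bB,k}(\bA)\leq4k^{-1/m}$ for all $k\geq m$.
\end{theorem}

By Proposition~\ref{prop:lower}, the constant $4$ cannot be lowered to $1/8$. According to \eqref{eq:uniform}, about $(m-1)\varepsilon^{-m}$ columns suffice for a small error $\varepsilon$. Even the factor $m-1$ has the right order.

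\begin{proposition}\label{prop:classes}
Let $m,q\geq2$ be integers, $c=\lfloor m/2\rfloor$, $t=\lceil c/2\rceil$, and $L=\lfloor t(q^m-1)/c\rfloor$. There is an integral simplicial matrix $\bA$ with $m$ rows such that $\app_k(\bA)\geq1/(q+1)$ whenever $m\leq k<(c-t+1)L$.
\end{proposition}

\begin{corollary}
Let $E_m(k)$ be the supremum of $\app_k(\bA)$ over all integral simplicial matrices with $m$ rows. Then
\[
\max\left\{1,\frac{m+3}{8}\right\}\leq\liminf_{k\to\infty}kE_m(k)^m\leq\limsup_{k\to\infty}kE_m(k)^m\leq m-1.
\]
In particular, $E_2(k)=(1+o(1))/\sqrt k$.
\end{corollary}
\begin{proof}
For the upper bound, use \eqref{eq:uniform} with $s=\lceil\sqrt k\rceil$ and $N=\lfloor(k-m-s)/(m-1)\rfloor$. For the lower bound, take the least $q$ for which Proposition~\ref{prop:classes} applies to $k$. Then $k/(q+1)^m$ tends to $t(c-t+1)/c=\lfloor(c+1)^2/4\rfloor/c$. This is at least $1$ and at least $(c+2)/4\geq(m+3)/8$.
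\end{proof}

So the planar lower bound of \cite{KOW} is asymptotically exact, including its constant. We prove Theorem~\ref{thm:uniform} in Section~\ref{s:uniform} and the two propositions in Section~\ref{s:lower}.

\section{Proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:free}}\label{s:proofs}
As in \cite{ES,KOW}, we remove one column at a time by exchanging two subsums. The proof of \eqref{eq:old} looks for two nearby subsums of $\sum_ix_i\ba_i$. These subsums spread over a region that grows with the multiplicities $x_i$, and the determinant enters as a bound on the multiplicities. Our approach is to reserve a few columns whose multiplicities may change by less than their full value. We use them to move a large family of subsums into a region whose size does not depend on $\bx$.

Two classical tools make this work. The reserved columns form a basis of maximal volume among the scaled columns. The family is found by a second moment argument, as in the Erd\H{o}s--Moser bound for distinct subset sums \cite{Erdos}. We use the latter in the following form: a probability density $f$ on $\R^r$ with covariance matrix $\bm\Sigma$ satisfies
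\begin{equation}\label{eq:entropy}
\sup f\geq(2\pi e)^{-r/2}(\det\bm\Sigma)^{-1/2}.
\end{equation}
Indeed, the entropy of $f$ is at least $-\log\sup f$, and it is at most $\frac12\log((2\pi e)^r\det\bm\Sigma)$ by \cite[Theorem 8.6.5]{CT}.

Let $\T=\R/\Z$, and let $\|\bv\|_\T$ be the $\ell_\infty$-distance from $\bv$ to the nearest integer vector. It is symmetric and satisfies the triangle inequality. Floors, fractional parts, and inequalities between vectors are taken coordinatewise. When $p=0$ below, the conditions involving $\bU$ are void.

\begin{lemma}\label{lem:exchange}
Let $p\geq0$ and $r,t\geq1$ be integers, $\bU\in\R^{p\times t}$, $\bV\in[-1,1]^{r\times t}$, and $\bx\in\Z^t_{\geq1}$. Suppose that $\eta,\tau\in(0,1]$ satisfy
\[
2^t\eta^p\tau^r\geq(16\sqrt t)^{r+1}.
\]
Then there is $\bz\in\Z^t$ with $\|\bU\bz\|_\T\leq\eta$ and $\|\bV\bz\|_\infty\leq\tau$ such that $\bx+\bz$ and $\bx-\bz$ are both non-negative and each has a zero entry.
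\end{lemma}
\begin{proof}
The hypothesis gives $t\geq4(r+1)$. There are finitely many candidates for $\bz$, and the condition on $\bV$ is closed. So we may perturb $\bV$ and assume that it has rank $r$.

\textbf{Step 1: The reserved columns.} For $S\subseteq[t]$, put $\bX_S=\diag(x_i:i\in S)$. Choose an $r$-element set $I\subseteq[t]$ that maximizes $|\det(\bV_I\bX_I)|$. Let $J=[t]\setminus I$ and
\[
\bM:=(\bV_I\bX_I)^{-1}\bV_J\bX_J.
\]
Write $\bI$ for the identity matrix. All $r\times r$ minors of $(\bI,\bM)$ are at most one in absolute value, so the Cauchy--Binet formula yields
\begin{equation}\label{eq:CB}
\det(\bI+\bM\bM^\top)\leq\binom tr\leq(et/r)^r.
\end{equation}

\textbf{Step 2: A large family of subsums.} Let $\nu=|J|=t-r\geq4$, and let $\mathcal L$ consist of the vectors in $\{0,1\}^J$ with exactly $\lfloor\nu/2\rfloor$ ones. The estimate $\binom{2a}{a}\geq4^a/(2\sqrt a)$ gives
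\[
|\mathcal L|\geq2^\nu/\sqrt{2(\nu+1)}\geq2^{t-r}/\sqrt{2t}.
\]
Let $\bxi$ be uniformly distributed on $\mathcal L$. With $\alpha=\lfloor\nu/2\rfloor/\nu$, its covariance matrix is
\[
\frac{\nu}{\nu-1}\,\alpha(1-\alpha)\left(\bI-\frac1\nu\one\one^\top\right)\preceq\frac13\bI.
\]
Let $\bu$ be independent of $\bxi$ and uniform on $[0,1)^r$. Then $\bM\bxi+\bu$ has covariance matrix $\bm\Sigma\preceq\frac13(\bI+\bM\bM^\top)$. Its density at $\bv$ is the probability that $\bM\bxi\in\bv-[0,1)^r$. By \eqref{eq:entropy}, \eqref{eq:CB}, and $2\pi e^2/3<16$, this probability is at least $(16t/r)^{-r/2}$ for some $\bv$. We obtain $\mathcal F\subseteq\mathcal L$ with
\begin{equation}\label{eq:family}
|\mathcal F|\geq\frac{2^{t-r}}{\sqrt{2t}}\left(\frac{r}{16t}\right)^{r/2}
\quad\text{and}\quad
\|\bM(\bxi-\bxi')\|_\infty<1\ \text{ for all }\bxi,\bxi'\in\mathcal F.
\end{equation}

\textbf{Step 3: Compensation.} For $\bxi\in\mathcal F$, define $\by(\bxi)\in\Z^t$ by
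\[
\by(\bxi)_J:=\bX_J\bxi,\qquad\by(\bxi)_I:=-\lfloor\bX_I\bM\bxi\rfloor.
\]
Then
\begin{equation}\label{eq:small}
\bV\by(\bxi)=\bV_I\big(\bX_I\bM\bxi-\lfloor\bX_I\bM\bxi\rfloor\big)\in\bV_I[0,1]^r.
\end{equation}
Let $\bxi\neq\bxi'$ be in $\mathcal F$ and $\bz=\by(\bxi)-\by(\bxi')$. For $i\in I$, \eqref{eq:family} gives $|z_i|<x_i+1$, so $|z_i|\leq x_i$. For $j\in J$ we have $z_j\in\{0,x_j,-x_j\}$. Both signs occur, because $\bxi$ and $\bxi'$ have equally many ones. Hence $\bx+\bz$ and $\bx-\bz$ are non-negative and each has a zero entry.

\textbf{Step 4: Packing.} For each $\bxi\in\mathcal F$, consider the box
\[
\big(\bU\by(\bxi),\bV\by(\bxi)\big)+[0,\eta)^p\times[0,\tau)^r\ \subseteq\ \T^p\times\R^r.
\]
It has volume $\eta^p\tau^r$. By \eqref{eq:small} it lies in $\T^p\times Z$, where $Z=\bV_I[0,1]^r+[0,\tau]^r$. The volume of the zonotope $Z$ is the sum of the absolute values of the maximal minors of $(\bV_I,\tau\bI)$. The Cauchy--Schwarz inequality, the Cauchy--Binet formula, and Hadamard's inequality give
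\[
\vol Z\leq\binom{2r}{r}^{1/2}\det(\bV_I\bV_I^\top+\tau^2\bI)^{1/2}\leq2^r(r+1)^{r/2}\leq\sqrt e\,(2\sqrt r)^r.
\]
By \eqref{eq:family} and the hypothesis, the boxes have total volume at least $8\sqrt2\,(2\sqrt r)^r$. So two of them intersect, and the corresponding difference $\bz$ has all the required properties.
\end{proof}

Either sign of $\bz$ reduces the support, so one linear inequality can be preserved at no cost. A choice of sign also underlies the knapsack bound \cite[Theorem 6]{AADO1}. Here it takes over the role of the antichain argument in \cite{KOW}.

\begin{lemma}\label{lem:iterate}
Let $p\geq0$ and $r,s\geq1$ be integers, $\bU\in\R^{p\times n}$, $\bV\in[-1,1]^{r\times n}$, and $\bc\in\R^n$. Suppose that $\eta,\tau\in(0,1]$ satisfy $2^s\eta^p\tau^r\geq(16\sqrt s)^{r+1}$. Then for every $\bx\in\Z^n_{\geq0}$ there is $\by\in\Z^n_{\geq0}$ with $|\supp(\by)|\leq s$ and
\[
\bc^\top(\bx-\by)\geq0,\qquad\|\bU(\bx-\by)\|_\T\leq2(p+r)\eta,\qquad\|\bV(\bx-\by)\|_\infty\leq2(p+r)\tau.
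\]
\end{lemma}
\begin{proof}
Put $d=p+r$ and $\lambda_t=e^{-(t-s)/(2d)}$ for $t>s$. The hypothesis implies $s\geq4(r+1)$. Since $\ln2>5/8$,
\[
(t/s)^{(r+1)/2}\leq e^{(t-s)(r+1)/(2s)}\leq e^{(t-s)/8}\leq2^{t-s}\lambda_t^d.
\]
Therefore $2^t(\lambda_t\eta)^p(\lambda_t\tau)^r\geq(16\sqrt t)^{r+1}$.

Start with $\by=\bx$. While $t=|\supp(\by)|$ exceeds $s$, apply Lemma~\ref{lem:exchange} on $\supp(\by)$ with tolerances $\lambda_t\eta$ and $\lambda_t\tau$. Choose the sign of $\bz$ so that $\bc^\top\bz\geq0$, and replace $\by$ by $\by-\bz$. The support shrinks in each step, so every $t$ occurs at most once. The claim follows from the triangle inequality and $\sum_{t>s}\lambda_t=1/(e^{1/(2d)}-1)\leq2d$.
\end{proof}

Multiplying by $\bB^{-1}$ changes neither $\mu(\bA)$ nor $\app_{\bB,k}(\bA)$. In the proofs of Theorems~\ref{thm:main} and~\ref{thm:uniform} we may thus assume that $\bA=(\bI,\bR)$ and that the norm is $\|\cdot\|_\infty$. Then $\bA$ is simplicial exactly if $\bR$ is non-negative.

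\begin{lemma}\label{lem:round}
Let $\bA=(\bI,\bR)$. Suppose that for every $\bx\in\Z^{n-m}_{\geq0}$ there is $\by\in\Z^{n-m}_{\geq0}$ with $|\supp(\by)|\leq k-m$ such that $\bw=\bR(\bx-\by)$ satisfies $\bw\geq-\varepsilon\one$ and $\|\bw\|_\T\leq\varepsilon$. Then $\app_{\bB,k}(\bA)\leq\varepsilon$.
\end{lemma}
\begin{proof}
Round the non-negative entries of $\bw$ to nearest integers and the others to zero. This gives $\bu\in\Z^m_{\geq0}$ with $\|\bw-\bu\|_\infty\leq\varepsilon$. The target $\bu_0+\bR\bx$, where $\bu_0\in\Z^m_{\geq0}$, is then within $\varepsilon$ of $(\bu_0+\bu)+\bR\by$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\bA$ is simplicial and $\varepsilon>2m$, the trivial bound suffices. So assume $\varepsilon\leq2m$. Let $\bU=\bc^\top$ be the first row of $\bR$, and let $\bV$ consist of the other rows divided by $\mu$. Take
\[
p=1,\quad r=m-1,\quad s=k-m,\quad\eta=\frac{\varepsilon}{2m},\quad\tau=\frac\eta\mu.
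\]
Then $\eta,\tau\leq1$ and $2^s\eta\tau^{m-1}=(16\sqrt s)^m$. Given $\bx$, let $\by$ be the vector from Lemma~\ref{lem:iterate} and $\bw=\bR(\bx-\by)$. We have $w_1\geq0$, $\|w_1\|_\T\leq\varepsilon$, and $|w_j|\leq2m\mu\tau=\varepsilon$ for $j\geq2$. Now apply Lemma~\ref{lem:round}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $\tau=(16\sqrt k)^{(m+1)/m}2^{-k/m}$. If $\tau\leq1$, apply Lemma~\ref{lem:iterate} with $p=0$, $r=m$, $s=k$, $\eta=1$, $\bc=\bm0$, and $\bV=\bA/\|\bA\|_\infty$. If $\tau>1$, use Carath\'eodory's theorem to write the target as a non-negative real combination of $m$ columns. Rounding the coefficients down causes an error of at most $m\|\bA\|_\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:uniform}}\label{s:uniform}
We first discard a few large summands whose sum is almost integral. This creates slack in the coordinates $2,\ldots,m$. The remaining summands then need to be approximated accurately only modulo $\Z^m$, and otherwise only within the slack.

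Let $\bA=(\bI,\bR)$ with $\bR$ non-negative, and put $\eta=64m\sqrt s\,2^{-s/m}$ and $\tau=1/(4m)$. If $\eta>1$, then \eqref{eq:uniform} is trivial, so assume $\eta\leq1$. Fix $\bx\in\Z^{n-m}_{\geq0}$ and view $\bR\bx$ as a sum of \emph{items}, with $x_i$ copies of the $i$-th column. We verify the condition of Lemma~\ref{lem:round}. If there are at most $(m-1)N$ items, we take $\by=\bx$.

Otherwise, for $j=2,\ldots,m$ in turn, set aside $N$ items $\bg_{j,1},\ldots,\bg_{j,N}$ whose $j$-th coordinates are largest among the items still present. Let $\theta_j$ be the smallest of these $N$ coordinates. Every item that remains at the end has its $j$-th coordinate in $[0,\theta_j]$.

Put $\bg_l=\sum_{j=2}^m\bg_{j,l}$ for $l\in[N]$. As in Dirichlet's approximation theorem, translate the cube $[0,N^{-1/m})^m$ by the $N+1$ partial sums of $\bg_1,\ldots,\bg_N$, including the empty one. The total volume exceeds one, so two translates meet in $\T^m$. Hence some non-empty sum $\bg=\bg_a+\cdots+\bg_b$ satisfies $\|\bg\|_\T\leq N^{-1/m}$. All items are non-negative, so $\bg\geq\bm0$, and the $j$-th coordinate of $\bg$ is at least $\theta_j$ for $j\geq2$.

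Write the sum of the items that were not set aside as $\bR'\bx'$, where $\bR'$ contains only columns occurring among them. Let $\bU=\bR'$ and let $\bc^\top$ be the first row of $\bR'$. Let $\bV$ consist of the rows $j=2,\ldots,m$ of $\bR'$, each divided by $\theta_j$; if $\theta_j=0$, the row is zero and we leave it unchanged. Since
\[
2^s\eta^m\tau^{m-1}\geq2^s(\eta\tau)^m=(16\sqrt s)^m,
\]
Lemma~\ref{lem:iterate} applies with $p=m$ and $r=m-1$. As $2(p+r)\leq4m$, it gives a non-negative integer vector $\by'$ with at most $s$ non-zero entries such that $\bw'=\bR'(\bx'-\by')$ satisfies
\[
w'_1\geq0,\qquad|w'_j|\leq\theta_j\ \text{ for }j\geq2,\qquad\|\bw'\|_\T\leq4m\eta.
\]
Form $\by$ from $\by'$ by adding all items that were set aside but are not part of $\bg$. Then $|\supp(\by)|\leq s+(m-1)N\leq k-m$, and
\[
\bR(\bx-\by)=\bg+\bw'\geq\bm0,\qquad\|\bg+\bw'\|_\T\leq N^{-1/m}+4m\eta.
\]
Lemma~\ref{lem:round} now yields \eqref{eq:uniform}.

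It remains to deduce the bound $4k^{-1/m}$. For $k\leq8^m$ it follows from the trivial bound. Let $k>8^m$, so that $k\geq16m^2\geq64$. Choose $N=\lceil k/(2m)\rceil$ and $s=\lceil k/2\rceil$. Then $m+(m-1)N+s\leq k-k/(2m)+2m\leq k$. The first term in \eqref{eq:uniform} is at most $(2m/k)^{1/m}\leq2k^{-1/m}$. Using $m\leq\sqrt k/4$, and $8k^2\leq4^{\sqrt k}$ for $k\geq64$, the second term is at most
\[
16k^{3/2}4^{-\sqrt k}\leq2k^{-1/2}\leq2k^{-1/m}.
\]
This completes the proof.\qed

\section{Instances That Are Hard to Approximate}\label{s:lower}
Both constructions build on \cite[Proposition 3]{KOW}, where for $m=2$ a common residue counts the summands and powers of two make the representation unique. We construct non-negative rational matrices $(\bI,\bR)$. Multiplying by a common denominator makes them integral and changes neither $\mu(\bA)$ nor $\app_k(\bA)$. For an integer $q\geq2$, let
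\[
\brho:=(q^{-1},q^{-2},\ldots,q^{-m})^\top.
\]
This vector has order $q^m$ modulo $\Z^m$.

\begin{lemma}\label{lem:digits}
The following statements hold.
\begin{itemize}
\item[(i)] Every non-zero vector in $\Z^m+\Z\brho$ has $\ell_\infty$-norm at least $1/q$.
\item[(ii)] For real $\theta\in[1,q^m-1]$, we have $\|\theta\brho\|_\T\geq1/(q+1)$.
\item[(iii)] If $y_0,\ldots,y_{h-1}\in\Z_{\geq0}$ and $\sum_l2^ly_l=2^h-1$, then $\sum_ly_l\geq h$, with equality only if all $y_l$ equal one.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Consider a non-zero vector in $\Z^m+u\brho$ with $u\in\Z$. If $q^m$ divides $u$, it is integral. Otherwise $u=q^{j-1}u'$ with $j\in[m]$ and $q\nmid u'$, and its $j$-th coordinate lies in $u'/q+\Z$.

(ii) Suppose not, and write $\theta/q^j\in f_j+\Z$ with $|f_j|<1/(q+1)$. Each $qf_{j+1}-f_j$ is an integer of absolute value less than one, so it vanishes. Thus $|f_m|=|f_1|/q^{m-1}<q^{-m}$. This contradicts $\theta/q^m\in[q^{-m},1-q^{-m}]$.

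(iii) Merging two equal powers of two lowers the number of summands. Repeated merging ends with the binary expansion of $2^h-1$, which has $h$ summands.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $h=\lfloor\log_2\mu\rfloor$ and $L=\min\{k+1,(m-1)h\}$. Write $L=h_1+\cdots+h_{m-1}$ with integers $0\leq h_j\leq h$. Let $K$ be the power of two with $L<K\leq2L$, and let $q$ be the least power of two with $q^m\geq K2^{k+1-L}$. Then $q\geq2$ and $q^m=K2^p$ for an integer $p\geq k+1-L$.

The matrix $\bR$ has columns of two kinds. The $L$ columns of the first kind are
\[
\brho+2^l\be_j+(2^{h-1}-2^l)\be_m\qquad(j\in[m-1],\ 0\leq l<h_j).
\]
With $\{\cdot\}$ denoting the fractional part, the $p$ columns of the second kind are
\[
\bd_l:=\be_1+\{2^lK\brho\}\qquad(0\leq l<p).
\]
All entries lie in $[0,2^h]\subseteq[0,\mu]$. Let $\bb$ be the sum of these $L+p\geq k+1$ columns. We claim that $\bb$ has no other representation.

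Consider a representation of $\bb$ in which the columns of the first kind have total multiplicity $Y$ and $\bd_l$ has multiplicity $y_l$. Reducing modulo $\Z^m$ gives
\begin{equation}\label{eq:cong}
Y+K\sum_{l<p}2^ly_l\equiv L+K(2^p-1)\pmod{K2^p}.
\end{equation}
All columns of the first kind have coordinate sum $w_*=2^{h-1}+\one^\top\brho$. Put $w_l=\one^\top\bd_l$ for $l<p$, and $w_p=0$. Call $Yw_*+\sum_{l<p}y_lw_l$ the \emph{weight} of the tuple $(Y,y_0,\ldots,y_{p-1})$. The weight of our tuple is at most $\one^\top\bb$, with equality only if no column of $\bI$ is used.

A \emph{carry} either lowers $Y\geq K$ by $K$ and raises $y_0$ by one, or lowers some $y_l\geq2$ by two and raises $y_{l+1}$ by one. An increase of $y_p$ is ignored. Carries preserve \eqref{eq:cong}. They strictly lower the weight, since $K\geq2$ and $\{2a\}\leq2\{a\}$ give $Kw_*>w_0$ and $2w_l>w_{l+1}$. After finitely many carries we have $Y<K$ and $y_l\leq1$ for all $l$. Then \eqref{eq:cong} forces the tuple $(L,1,\ldots,1)$, whose weight is $\one^\top\bb$. So no carry took place and no column of $\bI$ is used.

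Let $y_{j,l}$ be the multiplicities of the columns of the first kind. Comparing $j$-th coordinates now gives $\sum_l2^ly_{j,l}=2^{h_j}-1$ for $j\in[m-1]$. As $\sum_{j,l}y_{j,l}=L$, Lemma~\ref{lem:digits}(iii) shows that all $y_{j,l}$ equal one. This proves the claim.

Every non-negative integer combination of at most $k$ columns thus differs from $\bb$ by a non-zero vector of $\Z^m+\Z\brho$. By Lemma~\ref{lem:digits}(i) and the minimality of $q$,
\[
\app_k(\bA)\geq\frac1q>\frac12\,(2L)^{-\frac1m}\,2^{-\frac{k+1-L}{m}}.
\]
We have $2L\leq2^m\min\{k,\log_2\mu\}$. If $L=k+1$, the last factor is one. Otherwise $2^L\geq(\mu/2)^{m-1}$, and the last factor is at least $\frac12\,2^{-k/m}\mu^{(m-1)/m}$. The stated bound follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:classes}]
For $i\in[c]$ and $0\leq l<L$, let $\bg_{i,l}=2^l\be_{2i-1}+(2^L-2^l)\be_{2i}$. Put $W=cL+1$, and let $\bR$ have the $cL$ columns $\brho/t+W\bg_{i,l}$. The columns with a given $i$ form a \emph{class}. Let $\bb$ be the sum of all columns of $\bR$.

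Suppose that a non-negative integer combination $\tilde\bb$ of at most $k$ columns of $(\bI,\bR)$ satisfies $\|\tilde\bb-\bb\|_\infty<1/(q+1)$. Let $y_{i,l}$ be its multiplicities on $\bR$. Then
\[
W\sum_{i,l}y_{i,l}\bg_{i,l}\leq\tilde\bb<\bb+\one\leq W\Big(\sum_{i,l}\bg_{i,l}+\one\Big),
\]
so $\sum y_{i,l}\bg_{i,l}\leq\sum\bg_{i,l}$ by integrality. Adding the coordinates $2i-1$ and $2i$ gives $\sum_ly_{i,l}\leq L$. In the case of equality, both coordinates are tight, and Lemma~\ref{lem:digits}(iii) shows that all $L$ columns of class $i$ are used. Since $k<(c-t+1)L$, this happens for at most $c-t$ classes. Hence $u:=cL-\sum_{i,l}y_{i,l}$ satisfies
\[
t\leq u\leq cL\leq t(q^m-1).
\]
Finally, $\bb-\tilde\bb\equiv(u/t)\brho$ modulo $\Z^m$. Lemma~\ref{lem:digits}(ii) gives $\|\bb-\tilde\bb\|_\infty\geq1/(q+1)$, a contradiction.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AADO1} I.~Aliev, G.~Averkov, J.~A. De Loera, and T.~Oertel. Optimizing sparsity over lattices and semigroups. In \emph{IPCO 2020}. arXiv:1912.09763.

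\bibitem{AADO2} I.~Aliev, G.~Averkov, J.~A. De Loera, and T.~Oertel. Sparse representation of vectors in lattices and semigroups. \emph{Math. Program.}, 192:519--546, 2022.

\bibitem{ADEOW} I.~Aliev, J.~A. De Loera, F.~Eisenbrand, T.~Oertel, and R.~Weismantel. The support of integer optimal solutions. \emph{SIAM J. Optim.}, 28:2152--2157, 2018.

\bibitem{ADOO} I.~Aliev, J.~A. De Loera, T.~Oertel, and C.~O'Neill. Sparse solutions of linear Diophantine equations. \emph{SIAM J. Appl. Algebra Geom.}, 1:239--253, 2017.

\bibitem{BBJMS} S.~Berndt, H.~Brinkop, K.~Jansen, M.~Mnich, and T.~Stamm. New support size bounds for integer programming, applied to makespan minimization on uniformly related machines. arXiv:2305.08432.

\bibitem{BJK} S.~Berndt, K.~Jansen, and K.-M. Klein. New bounds for the vertices of the integer hull. In \emph{SOSA 2021}, pages 25--36.

\bibitem{BCCJZ} H.~Brinkop, H.~Chen, L.~Chen, K.~Jansen, and G.~Zhang. Approximation algorithms for integer programming with resource augmentation. arXiv:2512.24302.

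\bibitem{CT} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem{DL} Y.~Dubey and S.~Liu. On the smallest support size of integer solutions to linear equations. arXiv:2307.08826.

\bibitem{ES} F.~Eisenbrand and G.~Shmonin. Carath\'eodory bounds for integer cones. \emph{Oper. Res. Lett.}, 34:564--568, 2006.

\bibitem{Erdos} P.~Erd\H{o}s. Problems and results in additive number theory. In \emph{Colloque sur la Th\'eorie des Nombres, Bruxelles, 1955}, pages 127--137, 1956.

\bibitem{KOW} S.~Kuhlmann, T.~Oertel, and R.~Weismantel. Sparse approximation in lattices and semigroups. \emph{Math. Program.}, 2026. doi:10.1007/s10107-026-02340-6. Numbering as in arXiv:2410.23990.
\end{thebibliography}
\end{document}
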